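# On the Best Attainable Global Accuracy of Finite-Difference Descent in γ-Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a function of $k$ variables differs by at most $\gamma$ from a smooth strongly convex function with condition number $\kappa$. Zavriev proved that coordinate descent minimizes it globally with error $O(\gamma\kappa k)$. Randomized methods are known to reach $O(\gamma\sqrt{\kappa k})$, which exceeds the known lower bound for $N$ evaluations by a factor of order $\sqrt{\ln N}$. We close this gap and find the leading constant. For fixed or slowly growing $\kappa$ and $k^{1+\delta}\le N\le e^{o(k)}$, the least attainable error is $(1+o(1))\,C(\kappa)\gamma\sqrt{k/(2\ln N)}$, where $C$ is an explicit algebraic function. A randomized finite-difference descent algorithm attains this accuracy.

**Key words.** Global optimization, finite differences, approximately convex functions, stability under perturbations, minimax error.

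## 1. Introduction

We study the problem

$$F(x)\to\inf_{x\in E_k},\tag{1}$$

in which $F$ is a Borel function on the Euclidean space $E_k$, $k\ge2$, and only its values are available. For $0<l<L$, let $\mathscr S(l,L)$ be the class of functions $\phi$ with $L$-Lipschitz gradient such that $\phi-l\|\cdot\|^2/2$ is convex. Put $\kappa=L/l$ and $\phi^*=\min\phi$.

DEFINITION 1.1 ([1]). Problem (1) is *γ-convex structured* if $|F-\phi|\le\gamma$ on $E_k$ for some $\phi\in\mathscr S(l,L)$, called a *skeleton* of $F$. □

DEFINITION 1.2. Given $k,\gamma,l,L,D$ and $N$, the *minimax error* $\mathcal E$ is the infimum of the numbers $\Delta$ with the following property. Some randomized algorithm evaluates $F$ at most $N$ times and, in every γ-convex structured problem with $\phi(0)-\phi^*\le D\gamma$, returns with probability at least $1/2$ a point $x$ with $F(x)\le\inf F+\Delta$. □

The main theorem of Zavriev [1, Theorem 5.1] bounds the limiting error of coordinate descent by $2\gamma(ck\kappa+1)$, where $c>1$ depends on the step reduction rule.

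REMARK 1.3. Later work reduced this error. Simulated annealing reaches $O(\gamma k)$ with polynomially many evaluations [2]. For Lipschitz convex skeletons, lower bounds appear in [3, 4], and [4] determines the tolerable perturbation up to logarithms.

The closest results are those of Pasechnyuk-Vilensky, Pavlov, Takáč and Gasnikov [5, Proposition IV.3 and Theorem III.4], stated for problems on a ball. They give the upper bound $O(\gamma\sqrt{\kappa k})$ with a polynomial budget and, for $\kappa\ge6$, a lower bound of order $\gamma\min\{\sqrt{\kappa k/\ln N},\,k/\ln N\}$. For $\kappa\le k/\ln N$ these differ by a factor of order $\sqrt{\ln N}$. A similar gap remains in [6] for higher smoothness. □

Let $m\in(0,1)$ and $C(\kappa)$ be defined by

$$\kappa m(2+m+m^2)=1+3m,\qquad C=C(\kappa)=\frac{1-m^2}{2\sqrt m}.\tag{2}$$

The root $m$ is unique, since the difference of the two sides is convex on $[0,1]$, negative at $0$ and positive at $1$. From (2),

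$$\kappa-1=\frac{(1+m)^2(1-m)}{m(2+m+m^2)},\qquad \frac1{2\kappa}\le m\le\frac1\kappa .\tag{3}$$

Also $C(\kappa)\sim\kappa-1$ as $\kappa\to1$, and $C(\kappa)\sim\sqrt{\kappa/2}$ as $\kappa\to\infty$. Our main result, Theorem 5.1, is the formula

$$\mathcal E=(1+o(1))\,C(\kappa)\,\gamma\sqrt{\frac{k}{2\ln N}},\qquad k\to\infty .\tag{4}$$

The argument has three parts.

(i) We seek a point at which the Gaussian average of the skeleton has a small gradient. A perturbation can hide this gradient near typical sample points, but not near certain rare ones. We locate rare points by a test whose cost does not grow with $k$.

(ii) A sharp inequality converts a small averaged gradient into global accuracy.

(iii) The case of equality in that inequality leads to problems on which no algorithm does better.

Section 2 treats the stability of the descent method. It draws on Gaussian smoothing [7], exponential ("local entropy") smoothing [8] and the idea of gradient sampling [9]. Section 3 derives the global properties, combining interpolation inequalities as in performance estimation [10]. Section 4 gives the lower bound. The hidden-cone argument used there comes from [3–5], and smoothing of a conic function is used in [5]; our contribution is the extremal skeleton. Section 5 proves (4), removes the need to know $\gamma,l,L$, and finds the order of $\mathcal E$ for larger $\kappa$.

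## 2. Stability of the Perturbed Sampling Descent Method

Below, $Z,Z_1,Z_2,\dots$ are standard Gaussian vectors in $E_k$, and $|V|_p=(\mathbb E\|V\|^p)^{1/p}$ for a random vector or scalar $V$. Densities are taken with respect to the law of $Z$. We use three known facts.

**(T)** (Talagrand [11]) If $V$ has density $q$ and $K=\mathbb E\ln q(V)$, then $V$ and $Z$ can be coupled so that $|V-Z|_2\le\sqrt{2K}$. In particular, $\|\mathbb EV\|\le\sqrt{2K}$.

**(P)** (Pisier [12]) If $f$ is locally Lipschitz, $\nabla f$ has polynomial growth and $p\ge2$, then $|f(Z)-\mathbb Ef(Z)|_p\le2\sqrt p\,|\nabla f(Z)|_p$.

**(M)** If each of $j$ independent estimates lies in a given interval with probability at least $3/4$, then their median does so with probability at least $1-e^{-j/8}$. This follows from Hoeffding's inequality.

The method has parameters $A\ge1$, $\lambda>0$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ are absolute in this section. Set

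$$\sigma=k^{-1/2},\qquad\theta=\lambda\sigma,\qquad\Psi(x)=\mathbb E\phi(x+\sigma Z).$$

If $\phi\in\mathscr S(l,L)$, then $\Psi\in\mathscr S(l,L)$ and $\phi\le\Psi\le\phi+L/2$.

ASSUMPTION 2.1. *We have $\phi\in\mathscr S(l,L)$, $L\le A$ and $|F-\phi|\le\theta$. The starting point belongs to $X=\{x\mid\Psi(x)\le\phi^*+A\}$.* □

ASSUMPTION 2.2. *We have $\ln(A/\varepsilon)\le\varepsilon^2\lambda^2$ and $\theta\le\varepsilon^{12}/A^3$.* □

Both assumptions are in force throughout this section. Since $\|\nabla\phi\|^2\le2L(\phi-\phi^*)$,

$$\|\nabla\Psi(x)\|\le|\nabla\phi(x+\sigma Z)|_2\le\sqrt2A,\qquad x\in X.\tag{5}$$

Define

$$M=\lceil e^{\varepsilon\lambda^2}\rceil,\qquad J=\lceil M^8e^{\lambda^2/2}\rceil,\qquad n=\lceil A^6/\varepsilon^{24}\rceil,\qquad\omega=\theta\sqrt n,$$

$$\tau=\frac{\varepsilon\sigma}A,\qquad\sigma_1=\sqrt{\sigma^2-\tau^2},\qquad\beta=\frac{\varepsilon^2\lambda^2}\theta,\qquad\eta=\frac{\varepsilon^5}A,\qquad s=\frac{\varepsilon\eta}A.$$

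Then $\lambda\ge1$, $\omega\le2$, and

$$\beta\tau=\frac{\varepsilon^3\lambda}A,\qquad\beta\tau^2=\frac{\varepsilon^4\theta}{A^2},\qquad(A/\varepsilon)^{1/\varepsilon}\le M\le e^{\lambda^2/2}.\tag{6}$$

In particular, $M$ exceeds any fixed power of $A/\varepsilon$ once $\varepsilon_0$ is small enough.

A *probe* $\xi(y)$ at a point $y$ is obtained by drawing independent $Z_1,\dots,Z_M$ and selecting one of them, with probabilities proportional to $\exp(-\beta F(y+\tau Z_i))$. It costs $M$ evaluations, and its density is at most $M$. Put $u(y)=\mathbb E\xi(y)/\lambda$. By (T) and (6), $\|u(y)\|\le1$.

To test the direction $u(y)$ at $x$, let $W$ be the sum of $n$ independent probes at $y$, divided by $\sqrt n$. With an independent $Z$, form the finite difference

$$T(x,y)=\frac{F(x+\sigma Z+s\sigma W)-F(x+\sigma Z-s\sigma W)}{2s\omega}.$$

SAMPLING DESCENT ALGORITHM (SDA). One iteration at the current point $x$ consists of three steps, all with fresh randomness.

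1. Draw $J$ independent points distributed as $x+\sigma_1Z$.
2. For each such point $y$, compute the median of $M$ averages, each of $M$ independent copies of $T(x,y)$. Accept $y$ if the median is at most $-2\eta$.
3. If no point is accepted, stop. Otherwise take the first accepted $y$, let $\hat u$ be the average of $kM^4$ copies of $\xi(y)/\lambda$, and replace $x$ by $x+\eta\hat u/(8A)$.

At most $M$ iterations are made, and the last point is returned.

For the analysis, set

$$G(y)=G_\beta(y)=-\beta^{-1}\ln\mathbb Ee^{-\beta F(y+\tau Z)},\qquad\Gamma(y)=|\nabla\phi(y+\tau Z)|_2 .$$

The function $G$ is smooth, because $e^{-\beta F}$ is bounded. The function $\Gamma$ is $A$-Lipschitz.

LEMMA 2.3. *For every $y\in E_k$:*

(a) $-\theta-\beta\tau^2\Gamma(y)^2/2\le G(y)-\mathbb E\phi(y+\tau Z)\le\theta$;

(b) $\|\nabla G(y)\|\le2\Gamma(y)+2A/\varepsilon^2$;

(c) *if $\Gamma(y)\le3A$, then* $\|\mathbb E\xi(y)+\beta\tau\nabla G(y)\|\le2M^{-1/5}$.

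*Proof.* The upper bound in (a) is Jensen's inequality. Let $V$ have density $q(z)=\exp(\beta G(y)-\beta F(y+\tau z))$, and put $t=(2\mathbb E\ln q(V))^{1/2}$. Then

$$G(y)=\mathbb EF(y+\tau V)+t^2/(2\beta).$$

Couple $V$ and $Z$ by (T) and use the tangent inequality for $\phi$ at $y+\tau Z$. This gives

$$G(y)-\mathbb E\phi(y+\tau Z)\ge-\theta-\tau\Gamma(y)t+t^2/(2\beta).\tag{7}$$

Minimizing the right side over $t$ proves (a), for any $\beta>0$.

The left side of (7) is at most $\theta$, so $t\le2\beta\tau\Gamma(y)+2\sqrt{\beta\theta}$. Differentiation of the Gaussian kernel gives $\mathbb EV=-\beta\tau\nabla G(y)$. Now (b) follows from $\|\mathbb EV\|\le t$ and (6).

For (c), apply (a) with $\beta$ and with $2\beta$:

$$\mathbb Eq(Z)^2=e^{2\beta(G_\beta(y)-G_{2\beta}(y))}\le\exp\big(4\beta\theta+2\beta^2\tau^2\Gamma(y)^2\big)\le M^{5\varepsilon}.$$

Fix a unit vector $v$ and put

$$\bar q=\frac1M\sum_{i\le M}q(Z_i),\qquad S=\frac1{M\bar q}\sum_{i\le M}q(Z_i)\langle Z_i,v\rangle .$$

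Then $\mathbb ES=\langle\mathbb E\xi(y),v\rangle$ and $\mathbb E(S\bar q)=\langle\mathbb EV,v\rangle$. Since $|S|\le\max_i|\langle Z_i,v\rangle|$, we have $\mathbb ES^4\le3M$. Therefore

$$|\mathbb ES(1-\bar q)|\le|S|_2\,|1-\bar q|_2\le(3M)^{1/4}M^{(5\varepsilon-1)/2}\le2M^{-1/5}.\qquad\square$$

LEMMA 2.4. *Let $x\in X$, $\|\nabla\Psi(x)\|>1$ and $Y=x+\sigma_1Z$. Then*

$$\mathbb P\{\langle\nabla\Psi(x),u(Y)\rangle\le-3\eta\}\ge M^{-7}e^{-\lambda^2/2}.$$

*Proof.* Put $v=\nabla\Psi(x)/\|\nabla\Psi(x)\|$ and

$$B=\{y\mid\Gamma(y)\le3A,\ \langle\nabla G(y),v\rangle\ge\varepsilon/6\}.$$

For $y\in B$, Lemma 2.3(c) and (6) give $\langle u(y),v\rangle\le-\varepsilon^4/(6A)+2M^{-1/5}\le-3\eta$. So it suffices to bound $\mathbb P\{Y\in B\}$ from below. We first treat a translate of $Y$.

Let $h=(1+\varepsilon)\theta$. For $|t|\le h$, (5) yields

$$|\Gamma(Y+tv)|_2=|\nabla\phi(x+tv+\sigma Z)|_2\le2A.\tag{8}$$

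By Lemma 2.3(a), (6) and (8),

$$\begin{aligned}\mathbb EG(Y+hv)-\mathbb EG(Y-hv)&\ge\Psi(x+hv)-\Psi(x-hv)-2\theta-2\varepsilon^4\theta\\&\ge2h-Ah^2/2-2\theta-2\varepsilon^4\theta\ \ge\ \varepsilon\theta .\end{aligned}$$

Lemma 2.3(b) justifies differentiation under the expectation. By the mean value theorem, there is $t\in[-h,h]$ for which $\zeta=\langle\nabla G(Y+tv),v\rangle$ has mean at least $\varepsilon/3$. Moreover, $|\zeta|_2\le4A+2A/\varepsilon^2\le3A/\varepsilon^2$. The Cauchy–Schwarz inequality gives

$$\mathbb P\{\zeta\ge\varepsilon/6\}\ge\frac{(\varepsilon/6)^2}{|\zeta|_2^2}\ge\frac{\varepsilon^6}{324A^2}.$$

By (P), the variance of $\Gamma(Y+tv)$ is at most $8A^2\sigma^2$. With (8), this gives $\mathbb P\{\Gamma(Y+tv)>3A\}\le8\theta^2$. Also,

$$\mathbb P\{|\langle v,Z\rangle|>4\varepsilon\lambda\}\le2e^{-8\varepsilon^2\lambda^2}\le2(\varepsilon/A)^8.$$

Hence the event $\{Y+tv\in B,\ |\langle v,Z\rangle|\le4\varepsilon\lambda\}$ has probability at least $(\varepsilon/A)^7\ge e^{-7\varepsilon^2\lambda^2}$.

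Finally, $t_1=t/\sigma_1$ satisfies $|t_1|\le(1+2\varepsilon)\lambda$. Translating the Gaussian measure, we obtain

$$\begin{aligned}\mathbb P\{Y\in B\}&=\mathbb E\big[\mathbf 1_B(Y+tv)\,e^{-t_1\langle v,Z\rangle-t_1^2/2}\big]\\&\ge\exp\big(-\lambda^2[7\varepsilon^2+4\varepsilon(1+2\varepsilon)+(1+2\varepsilon)^2/2]\big)\\&\ge e^{-(1/2+7\varepsilon)\lambda^2}\ge M^{-7}e^{-\lambda^2/2}.\qquad\square\end{aligned}$$

LEMMA 2.5. *For $x\in X$ and any $y$, the median in Step 2 is within $\eta$ of $\langle\nabla\Psi(x),u(y)\rangle$ with probability at least $1-e^{-M/8}$.*

*Proof.* Let $p=n\lambda^2$, so that $\sigma\sqrt p=\omega$. The density of $W$ is at most $M^n\le e^p$. Thus, for every Borel $f$,

$$|f(W)|_2\le|f(W)|_p\le e\,|f(Z)|_p.\tag{9}$$

Condition on the point $x'=x+\sigma Z$ in the definition of $T=T(x,y)$, and set

$$f(z)=\phi(x'+s\sigma z)-\phi(x'-s\sigma z)-2s\sigma\langle\nabla\phi(x'),z\rangle.$$

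This function is odd, so its Gaussian mean is zero. It satisfies $\|\nabla f(z)\|\le2As^2\sigma^2\|z\|$. By (P), $|Z|_p\le\sqrt k+2\sqrt p\le5\sqrt k$. Hence (P) and (9) give $|f(W)|_2\le20eAs^2\omega$. Now

$$T=\frac\sigma\omega\langle\nabla\phi(x'),W\rangle+\frac{f(W)}{2s\omega}+r,\qquad|r|\le\frac\theta{s\omega}\le\varepsilon\eta .$$

The last two terms together have $L^2$ norm at most $(10e+1)\varepsilon\eta\le\eta/2$.

Since $x'$ and $W$ are independent, the first term has unconditional mean $\langle\nabla\Psi(x),u(y)\rangle$. Its $L^2$ norm is $O(A)$ by (9), (P) and (5). Thus $T$ has bias at most $\eta/2$ and variance $O(A^2)$. By (6) and Chebyshev's inequality, an average of $M$ copies is within $\eta/2$ of its mean with probability at least $3/4$. Apply (M). □

THEOREM 2.6. *Under Assumptions 2.1 and 2.2, SDA uses at most $e^{15\varepsilon\lambda^2}(k+e^{\lambda^2/2})$ values of $F$. With probability at least $1-2e^{-\varepsilon\lambda^2}$, it returns a point $x$ with $\|\nabla\Psi(x)\|\le1$.*

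*Proof.* Since $n\le M$, the number of evaluations, whatever $F$ may be, is at most

$$M\big(JM^2(nM+2)+kM^5\big)\le M^{14}(k+e^{\lambda^2/2})\le e^{15\varepsilon\lambda^2}(k+e^{\lambda^2/2}).$$

Consider an iteration at $x\in X$, conditionally on the past. Call it *regular* if the following conditions hold.

- If $\|\nabla\Psi(x)\|>1$, then some sampled $y$ has $\langle\nabla\Psi(x),u(y)\rangle\le-3\eta$.
- All medians are accurate to within $\eta$.
- If a step is made, then $\|\hat u-u(y)\|\le M^{-1/2}$.

By Lemmas 2.4 and 2.5, the first two conditions fail with probabilities at most $e^{-M}$ and $Je^{-M/8}$. The third fails with probability at most $M^{-2}$, by Chebyshev's inequality and $\mathbb E\|\xi(y)\|^2\le Mk$. As $\lambda^2\le\varepsilon^{-1}\ln M\le\ln^2M$, we have $\ln J=O(\ln^2M)$. So the three probabilities add up to at most $2M^{-2}$.

If a regular iteration accepts no point, then $\|\nabla\Psi(x)\|\le1$. If it accepts $y$, then $\langle\nabla\Psi(x),u(y)\rangle\le-\eta$. By (5) and (6), it follows that $\langle\nabla\Psi(x),\hat u\rangle\le-\eta/2$ and $\|\hat u\|\le2$. The step therefore decreases $\Psi$ by at least

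$$\frac{\eta^2}{16A}-2A\Big(\frac\eta{8A}\Big)^2=\frac{\eta^2}{32A},$$

and the new point is in $X$. Since $\Psi\ge\phi^*$ and $M\eta^2/(32A)>A$, there cannot be $M$ such steps. A union bound over the iterations completes the proof. □

## 3. Global Optimization Properties of Sampling Descent

Call the class $\mathscr S(l,L)$ *normalized* if $L-l=(1+m)/\sqrt m$. By (2) and (3), in that case

$$l=\frac{\sqrt m\,(2+m+m^2)}{1-m^2},\qquad L=\frac{1+3m}{\sqrt m\,(1-m^2)}.\tag{10}$$

LEMMA 3.1. *If $\phi$ belongs to a normalized class, then for every $x$,*

$$\phi(x)-\phi^*\le\frac{C(\kappa)}2\big(1+\|\nabla\Psi(x)\|^2\big).$$

*Proof.* Translate so that $x=0$. Let $z$ minimize $\phi$, and put $L_0=L-l$ and $\psi=\phi-l\|\cdot\|^2/2$. The function $\psi$ is convex with $L_0$-Lipschitz gradient. Hence [13, Theorem 2.1.5]

$$\psi(a)-\psi(b)\le\langle\nabla\psi(a),a-b\rangle-\frac{\|\nabla\psi(a)-\nabla\psi(b)\|^2}{2L_0}.\tag{11}$$

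Write $Y=\sigma Z$, $U=\nabla\psi(Y)$, $g=\mathbb EU=\nabla\Psi(0)$, $g_0=\nabla\psi(0)$ and $g_*=\nabla\psi(z)$. Since $\mathbb EY=0$ and $|Y|_2=1$,

$$\mathbb E\langle U,Y\rangle\le|U-g|_2\le|U-g|_2^2/L_0+L_0/4.$$

Add (11) for the pairs $(0,Y)$ and $(Y,z)$, take expectations, and use this bound. The variance terms cancel, leaving

$$\psi(0)-\psi(z)\le-\langle g,z\rangle+\frac{L_0}4-\frac{\|g-g_0\|^2+\|g-g_*\|^2}{2L_0}.$$

Multiply this by $1-m$ and add $m$ times (11) for the pair $(0,z)$. With $d=g_0-g$ we have

$$(1-m)\|g-g_*\|^2+m\|g_0-g_*\|^2\ge m(1-m)\|d\|^2.$$

Also $(1-m)L_0/4=C/2$. Consequently,

$$\begin{aligned}\psi(0)-\psi(z)&\le-\langle g,z\rangle-m\langle d,z\rangle-\frac{1-m^2}{2L_0}\|d\|^2+\frac C2\\&\le-\langle g,z\rangle+\frac{m^2L_0}{2(1-m^2)}\|z\|^2+\frac C2 .\end{aligned}$$

By (10), $l-m^2L_0/(1-m^2)=1/C$. Therefore

$$\phi(0)-\phi(z)\le-\langle g,z\rangle-\frac{\|z\|^2}{2C}+\frac C2\le\frac C2(\|g\|^2+1).\qquad\square$$

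We return to problem (1). For any $\gamma'\ge\gamma$, choose $c>0$ so that $(\theta/\gamma')c^2(L-l)=(1+m)/\sqrt m$. The function $x\mapsto(\theta/\gamma')F(cx)$ is then within $\theta$ of a skeleton in a normalized class. We call it the *$\gamma'$-scaling* of $F$.

RESTARTED ALGORITHM (RSDA). Put $A=6\kappa^{3/2}/(\kappa-1)$ and $R=\lceil\log_2D\rceil$, and start at the origin. For $j=R-1,\dots,0$, apply SDA to the $2^j\gamma$-scaling of $F$. Each stage starts from the preceding output, expressed in the new coordinates.

THEOREM 3.2. *Let problem (1) be γ-convex structured, with $\phi(0)-\phi^*\le D\gamma$ and $D\ge2$. Let $\lambda$ and $\varepsilon$ satisfy Assumption 2.2 with the above $A$. Then RSDA uses at most*

$$Re^{15\varepsilon\lambda^2}\big(k+e^{\lambda^2/2}\big)$$

*values of $F$. With probability at least $1-2Re^{-\varepsilon\lambda^2}$, its output satisfies*

$$F(x)\le\inf F+C(\kappa)\,\gamma\sqrt k/\lambda+2\gamma .$$

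*Proof.* By (3) and (10), the normalized constant $L$ satisfies $2C\le L\le A/2$. Moreover, $C\ge(1-m)/2\ge1/A\ge\theta$.

Suppose that stage $j$ starts at a point with $\phi(x)-\phi^*\le2^{j+1}C\gamma/\theta$ in the original units. This is true for $j=R-1$. In the scaled problem, $\Psi(x)-\phi^*\le2C+L/2\le A$, so Assumption 2.1 holds. By Theorem 2.6 and Lemma 3.1, except with probability $2e^{-\varepsilon\lambda^2}$, the output of the stage has $\phi(x)-\phi^*\le2^jC\gamma/\theta$ in the original units.

By induction, the final point has $\phi(x)-\phi^*\le C\gamma/\theta$. Passing from $\phi$ to $F$ adds at most $2\gamma$. □

## 4. A Lower Bound for Arbitrary Algorithms

Rescaling the argument and the values shows that $\mathcal E/\gamma$ depends only on $k,N,D$ and $\kappa$. In this section we may therefore take $L-l=1$, so that $l=1/(\kappa-1)$, and choose $\gamma$ freely. Set

$$a=\frac{4\sqrt m}{1+m},\qquad b=\frac{1+3m}{1+m}\in(1,2).$$

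Given a unit vector $w$, write $v=v_1w+v'$ with $v'\perp w$, and define

$$H(v)=b\max\{\|v'\|,\ v_1/\sqrt m+4-b\},$$

$$\psi_w(x)=\max_{\|v\|\le4}\big\{\langle v,x\rangle-\|v\|^2/2-H(v)\big\},\qquad\phi_w(x)=\psi_w(x)+l\|x\|^2/2 .$$

As the conjugate of a 1-strongly convex function, $\psi_w$ is convex with 1-Lipschitz gradient, and $\nabla\psi_w(x)$ is the maximizing $v$. Thus $\phi_w\in\mathscr S(l,L)$. For $x\perp w$ we have $\phi_w(x)=\bar\phi(\|x\|)$, with $\bar\phi$ independent of $w$. By symmetry and convexity, $\bar\phi\ge\phi_w(0)$.

LEMMA 4.1. (a) $\phi_w(0)-\phi_w^*=aC(\kappa)$, *and the minimizer is a positive multiple of $w$.*

(b) *If $0<\alpha\le\sqrt m/12$ and $|\langle w,x\rangle|\le\alpha\|x\|$, then*

$$|\phi_w(x)-\bar\phi(\|x\|)|\le a\alpha+96\alpha^2 .$$

*Proof.* Work in a plane containing $w$ and $x$, with orthonormal coordinates in which $w=(1,0)$ and $x_2\ge0$. A vector $v$ with $\|v\|\le4$ is the maximizer if $x-v\in\partial H(v)$. It is also the maximizer if $\|v\|=4$ and $x-cv\in\partial H(v)$ for some $c\ge1$.

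The second branch of $H$ has gradient $Q=(b/\sqrt m,0)$. The first has gradient $P=(0,b)$ when $v_2>0$, and its subdifferential contains the segment $[-P,P]$ when $v_2=0$. Put $p_0=\sqrt m\,(4-b)$. We claim that

$$\nabla\psi_w(0,t)=\begin{cases}(-p_0,\ 0),&0\le t\le1-m,\\[2pt]\dfrac{\big(-\sqrt m\,(4-t),\ t-1+m\big)}{1+m},&1-m\le t\le4,\\[6pt](0,\ \min\{t-b,4\}),&t\ge4.\end{cases}\tag{12}$$

In the first two cases, $\|v\|\le3$ and both branches are active. The vector $y=(0,t)-v$ has nonnegative coordinates and satisfies $\sqrt m\,y_1+y_2\le b$, with equality in the second case. So $y$ lies in $\operatorname{conv}\{0,P,Q\}$ in the first case and in $[P,Q]$ in the second, as required. In the third case the first branch is active and $(0,t)-cv=P$ with $c=\max\{1,(t-b)/4\}$. This proves (12). Since $t(4-t)\le4$, it follows that

$$t\,|\partial_1\psi_w(0,t)|\le a\qquad(t\ge0).\tag{13}$$

(a) Let $\rho=(1-m^2)/\sqrt m$ and $p_1=l\rho=\sqrt m\,(2+m+m^2)/(1+m)$. Then

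$$p_0-p_1=\sqrt m\,(1-m),\qquad\rho+p_1=b/\sqrt m .$$

At $v=(-p_1,0)$ the second branch is active, $H(v)=b(1-m)$, and $(\rho,0)-v=Q$. Hence $\nabla\psi_w(\rho w)=-l\rho w$, so $\rho w$ minimizes $\phi_w$. By (12), $\phi_w(0)=-p_0^2/2$. Substitution gives

$$\phi_w(0)-\phi_w^*=\frac{p_1\rho}2+b(1-m)-\frac{p_0^2-p_1^2}2=2(1-m)=aC .$$

(b) Let $r=\|x\|$ and $\bar x=(0,r)$. The quadratic terms of $\phi_w$ agree at $x$ and $\bar x$. We have

$$|x_1|\le\alpha r,\qquad0\le r-x_2\le\alpha^2r,\qquad\|x-\bar x\|^2\le2\alpha^2r^2.$$

If $r\le8$, then (13), the bound $\|\nabla\psi_w\|\le4$ and smoothness give

$$|\psi_w(x)-\psi_w(\bar x)|\le a\alpha+4\alpha^2r+\alpha^2r^2\le a\alpha+96\alpha^2 .$$

If $r>8$, then $\|x-P\|\ge r-b\ge3r/4>4$. The vector $v=4(x-P)/\|x-P\|$ has $|v_1|\le16\alpha/3\le\sqrt m/2$ and $v_2\ge7/2$. So the first branch is active, $v$ is the maximizer, and $\psi_w(x)=4\|x-P\|-8$. The same formula holds at $\bar x$. Therefore

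$$|\psi_w(x)-\psi_w(\bar x)|=\frac{8b(r-x_2)}{\|x-P\|+r-b}\le11\alpha^2.\qquad\square$$

THEOREM 4.2. *Let $\alpha=\sqrt{2\ln(8N+8)/k}$. If $17\alpha\sqrt\kappa\le1$ and $D\ge k$, then*

$$\mathcal E\ge\frac{C(\kappa)\,\gamma}{\alpha\,(1+68\alpha\sqrt\kappa)} .$$

*Proof.* By (3), $\alpha\le\sqrt m/12$. Take $\gamma=a\alpha+96\alpha^2$. Since $a\ge2\sqrt m\ge\sqrt{2/\kappa}$, we have $\gamma\le a\alpha(1+68\alpha\sqrt\kappa)$.

Let $V_w=\{x\mid|\langle w,x\rangle|\le\alpha\|x\|\}$. Define $F_w(x)=\bar\phi(\|x\|)$ on $V_w$ and $F_w=\phi_w$ elsewhere. By Lemma 4.1, this problem is γ-convex structured, and every point of $V_w$ has error at least $aC$. The initial gap is admissible, because

$$aC\le C\gamma/\alpha\le\sqrt{\kappa k}\,\gamma\le D\gamma.$$

Run any algorithm on the function $\bar\phi(\|x\|)$, and choose $w$ independently and uniformly on the unit sphere. A fixed point lies outside $V_w$ with probability at most $2e^{-k\alpha^2/2}=1/(4N+4)$ [14, Lemma 2.2]. So, with probability at least $3/4$, all queries and the output lie in $V_w$. On this event, the run on $F_w$ with the same random choices is identical. Hence, for some $w$, the error on $F_w$ is at least $aC$ with probability at least $3/4$. Thus $\mathcal E\ge aC$, and the bound on $\gamma$ finishes the proof. □

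## 5. The Minimax Error in γ-Convex Problems

Combining Sections 3 and 4 gives the main result.

THEOREM 5.1. *Fix $\delta>0$. Let $k\to\infty$, and let the other parameters vary so that*

$$\kappa\ge1+\delta,\quad N\ge k^{1+\delta},\quad D\ge k,\quad\kappa^3\ln N=o(k),\quad\ln(\kappa\ln D)=o(\ln N).$$

*Then, with $C(\kappa)$ defined by (2),*

$$\mathcal E=(1+o(1))\,C(\kappa)\,\gamma\sqrt{\frac k{2\ln N}} .$$

*Proof.* The lower bound is Theorem 4.2, since $\alpha\sqrt\kappa\to0$.

For the upper bound, fix $0<\varepsilon\le\min\{\varepsilon_0,\delta/32\}$ and put $\lambda^2=2\ln N/(1+32\varepsilon)$. The parameter $A$ of RSDA is at most $6(1+1/\delta)\sqrt\kappa$. Hence $\ln A=o(\lambda^2)$ and $\theta A^3\to0$, so Assumption 2.2 holds for large $k$.

We have $e^{\lambda^2/2}\ge k$ and $e^{(1/2+16\varepsilon)\lambda^2}=N$. By Theorem 3.2, RSDA uses at most $2Re^{-\varepsilon\lambda^2}N$ values and fails with probability at most $2Re^{-\varepsilon\lambda^2}$. The last quantity tends to zero, since $R=N^{o(1)}$. On success, the error is at most

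$$\sqrt{1+32\varepsilon}\;C(\kappa)\gamma\sqrt{k/(2\ln N)}+2\gamma .$$

The term $2\gamma$ is negligible, and $\varepsilon$ is arbitrarily small. □

A merit of coordinate descent stressed in [1] is that its difference step needs no tuning. The optimal accuracy can also be reached without knowing $\gamma,l,L$.

COROLLARY 5.2. *In Theorem 5.1, suppose also that $\gamma,l,L\in[1/N,N]$ and $D\le N$. For each $\delta'>0$, an algorithm that is given only $k,N,\delta,\delta'$ attains error at most $(1+\delta')\mathcal E$ within $N$ evaluations, with probability tending to one.*

*Proof.* Choose $\varepsilon$ and $\lambda$ as above. Consider all triples $(\gamma',l',L')$ of integer powers of $1+\varepsilon$ in $[1/(2N),2N]$ for which $l'<L'$ and Assumption 2.2 holds. Run RSDA for each triple, with $D=N$, and return the output with the least value of $F$. There are $O(\varepsilon^{-3}\ln^3N)$ runs, so the total cost is $o(N)$.

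For large $k$, one triple satisfies $\gamma\le\gamma'\le(1+\varepsilon)\gamma$, $l'\le l$, $L'\ge L$ and $L'/l'\le(1+\varepsilon)^2\kappa$. Theorem 3.2 applies to that run. The function $C(\kappa)/\sqrt\kappa$ is positive and continuous, with a positive limit at infinity. So $C(L'/l')/C(\kappa)\to1$ as $\varepsilon\to0$, uniformly in $\kappa\ge1+\delta$. It remains to take $\varepsilon$ small enough. □

For larger condition numbers we can still remove the gap described in Remark 1.3, though without the exact constant. The proof reweights one Gaussian sample to serve many nearby centres, a device used in parallel optimization [15].

THEOREM 5.3. *There is an absolute constant $c>0$ with the following property. If $N\ge k^4$, $2\le\kappa\le ck/\ln N$ and $k\le D\le N$, then $\mathcal E$ lies between two positive absolute multiples of $\gamma\sqrt{\kappa k/\ln N}$.*

*Proof.* Theorem 4.2 gives the lower bound. For the upper bound, put $\lambda^2=(\ln N)/20$ and scale as in Section 3. By (10), $L$ and $1/l$ are of order $\sqrt\kappa$. If $c$ is small, then $k$ is large, $\lambda\ge1$ and $L\theta\le1$.

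Let $\phi(x)-\phi^*=O(\sqrt\kappa)$. For a unit vector $v$, set

$$T_v=\frac{F(x+\sigma Z)-F(x-\sigma Z)}{2\theta}\,e^{\lambda\langle v,Z\rangle-\lambda^2/2}.$$

By Gaussian translation, $\mathbb ET_v$ is within $1$ of $(\Psi(x+\theta v)-\Psi(x-\theta v))/(2\theta)$, and hence within $2$ of $\langle\nabla\Psi(x),v\rangle$. Apply (P) to the odd function $\phi(x+\sigma z)-\phi(x-\sigma z)$. It shows that the first factor of $T_v$ has $L^4$ norm $O(1+\|\nabla\phi(x)\|+L)=O(\sqrt\kappa)$. The second factor has $L^4$ norm $e^{3\lambda^2/2}$. Thus $\mathbb ET_v^2=O(\kappa e^{3\lambda^2})$.

Take a $1/2$-net of the unit sphere with at most $5^k$ points. Use one sample of size $O(k\kappa e^{3\lambda^2})$ for all its points, split into a sufficiently large multiple of $k$ groups. By (M), with probability at least $1-e^{-k}$, the medians of the group averages estimate $\langle\nabla\Psi(x),v\rangle$ to within $3$ on the whole net. Choose a vector $g$ that fits these estimates to within $3$. Then $\|g-\nabla\Psi(x)\|\le12$, and

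$$\Psi(x-g/L)\le\Psi(x)-\big(\|\nabla\Psi(x)\|^2-144\big)/(2L).$$

So this step changes $\Delta=\Psi(x)-\min\Psi-72/l$ to at most $(1-1/\kappa)\Delta$.

Put $C'=73/l+L/2=O(\sqrt\kappa)$. In $O(\kappa)$ steps we pass from $\phi(x)-\phi^*\le2C'$ to $\phi(x)-\phi^*\le C'$, and the gap stays $O(\sqrt\kappa)$ throughout. Restart as in Theorem 3.2, with $C'$ in place of $C$. The final error is at most $C'\gamma/\theta+2\gamma$. The failure probability is $O(k^2e^{-k})$. The number of evaluations is $O(k\kappa^2e^{3\lambda^2}\ln D)=O(N^{9/10}\ln N)$, which is at most $N$. □

## 6. Conclusion

In the range of Theorem 5.1, the global accuracy obtainable from γ-convex structure is now known asymptotically, including its dependence on the condition number. Sampling descent attains it with $O(k)$ arithmetic operations per function value. By Theorem 4.2, no other search with the same budget, including a covering method, improves the leading term. Squaring the budget divides the error asymptotically by $\sqrt2$.

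The results have limits. Unlike coordinate descent, RSDA is randomized and uses the values of $F$ rather than comparisons alone. Its parameters were chosen for the proof and require a very large dimension. The procedure of Theorem 5.3 makes few evaluations but uses exponentially many arithmetic operations. We have not determined the exact constant when $\kappa$ is comparable with $k/\ln N$, or when $\ln N$ is comparable with $k$.
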